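# Tight Guarantees for Consistency-Based Stopping in Budget-Constrained LLM Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM cascade is $w$-consistent if it accepts an answer as soon as it has received that answer $w$ times. Zhang et al. (2024) bounded the accuracy that 2-consistency gives up, relative to the optimal budget-constrained policy, by $\frac12\Omega^2\epsilon$. Here $\Omega$ caps the queries per question, and $\epsilon=n\delta^2$ for $n$ questions whose wrong answers have second moment at most $\delta^2$. We determine the worst-case loss for every $w$, up to a factor depending only on $w$, in terms of $n$, $\delta$, $\Omega$, the budget $B$ and the number $K$ of (LLM, prompt) options. For a fixed sequence of options, our bound is never weaker than the earlier one. It is at most $\sqrt2\,\delta B$ for every cap, when each query costs at least one. For adaptively chosen options and a large cap, the worst-case loss of 2-consistency has order

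$$\min\Big\{n,\ B\delta\sqrt{\tfrac{\log K}{\log\log K}},\ B\delta^{2/3}\Big\}.$$

The lower bounds hold against every $w$-consistent policy. They also show that under adaptive selection the bound $\frac12\Omega^2\epsilon$ needs an additional factor of order $\sqrt K$.

## 1 Introduction

A user of large language models (LLMs) can send one question to several models, with several prompts, and can repeat any of these queries. All queries draw on a common budget, and there is usually no verifier. A simple way to decide when to stop is to wait until some answer appears twice.

Zhang, Huang, Taga, Joe-Wong, Oymak and Chen [1] observed that their learned cascade, TREACLE, largely follows this rule. Their Proposition 2 explains the observation: some 2-consistent policy has accuracy at least $C_*-\frac12\Omega^2\epsilon$, where $C_*$ is the optimal accuracy under the budget.

This guarantee has two restrictions. First, it charges every question for $\Omega$ queries, even if the budget allows only a few on average. It becomes vacuous as the cap grows. Second, its proof multiplies the answer probabilities of two queries. That step covers a sequence of options fixed in advance, but a contextual policy can choose its next model after reading an answer. We therefore ask: ***How much accuracy can consistency-based stopping lose against the best adaptive policy with the same budget?***

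We answer this question with matching bounds.

- **A guarantee that does not grow with the cap.** For fixed sequences of options, we strengthen the bound of [1] and obtain a loss of at most $\sqrt2\,\delta$ per query (Proposition 1).
- **A guarantee against every adaptive policy.** We give an explicit rate $\rho_w$ such that $w$-consistency loses at most $11\rho_w$ per query. Costs may be random, and the budget is met almost surely (Proposition 2).
- **Tightness in all parameters.** Our main result is that, for each fixed $w$, the worst-case loss has order $\min\{n,\rho_wB,\rho_wn\Omega\}$ (Proposition 3). Proposition 4 evaluates the rate.

After reviewing earlier work (§2), we give the model (§3), the policy and its guarantees (§4), their consequences (§5), and conclusions (§6).

## 2 Related Work

The closest result is Proposition 2 of [1]. We take from it the second-moment parameter and the idea of truncating a given policy at its first repeated answer. That paper builds on cost-aware cascades [2] and self-consistency [3].

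For i.i.d. samples, stopping at the $w$-th occurrence is the inverse sampling procedure of Cacoullos and Sobel [4]. Alon, Alon and Wolf [5] recently analyzed it for a single LLM. They compute its output law and expected cost, and bound the probability that it misses the mode. D'Archivio et al. [6] use the first repetition as a consensus protocol. Other stopping rules identify or certify the mode of one model [7, 8], and Li et al. [9] study sequential selection among several LLMs for binary classification. Our comparison is with the optimal multi-model policy under a shared budget, and the correct answer need not be a mode.

**Table 1: Guarantees for stopping at a repeated answer.**

| | Compared with | Choice of options | Values of $w$ | Applies without a cap |
|---|---|---|---|---|
| Zhang et al. [1] | optimal policy | fixed sequence | $2$ | no |
| Alon et al. [5] | mode of one model | one option | all | yes |
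| This paper | optimal policy | adaptive | all | yes |

Our analysis leads to a birthday problem in which the sampling distribution is chosen adaptively. For a fixed distribution, see [10]. Our lower bound builds repeated answers level by level. We borrow this scheme from quantum collision finding [11, 12, 13], and our upper bound is organized like the recursion of Liu and Zhandry [13]. With unrestricted $K$ and $N=\delta^{-2}$, our critical number of queries is $N^{\frac12(1-1/(2^w-1))}$, which is their quantum query complexity for $w$-collisions. Our proofs use no quantum results. The hard instance also uses standard XOR secret sharing.

## 3 Problem Statement

Questions $Q_1,\dots,Q_n$ arrive in order, and there are $K$ (LLM, prompt) options. Question $i$ has a hidden state $\theta_i$, which determines its correct answer $Y_i$ and the response distribution of each option. The states are independent. Their laws are known and may depend on the question texts. Deterministic states are allowed.

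A *response* consists of an answer, a nonnegative cost, and possibly side information such as reasoning text. Responses lie in a countable set. Given the states and the past, each query produces a fresh draw from the distribution of the chosen option. For $a\ne Y_i$, let $q_{i,k}(a)$ be the probability, given $\theta_i$, that option $k$ answers $a$. Set $q_{i,k}(Y_i)=0$.

A *policy* sees the full transcript, including its own past random choices. At each step it queries an option or closes the current question. It closes a question by skipping it or by returning one of the answers received for it. A policy is *feasible* if, almost surely, it spends at most $B$ in total and makes at most $\Omega$ queries per question. Its accuracy $C(\pi)$ is the expected number of correct answers returned.

**Definition 1.** Let $w\ge2$. A policy is *$w$-consistent* if, whenever it has received some answer to the current question $w$ times, it immediately returns that answer. Let $C_*$ be the supremum of $C(\pi)$ over feasible policies, and $C_w$ the supremum over feasible $w$-consistent policies.

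A $w$-consistent policy may close a question earlier. In [1] it then falls back to a most frequent answer, whereas we allow any received answer. For $w=2$ these conventions agree. Our lower bounds hold under both.

**Definition 2.** The numbers $\delta_i\in(0,1]$ satisfy $\sum_a q_{i,k}(a)^2\le\delta_i^2$ almost surely, for every $k$. We write $\epsilon=\sum_i\delta_i^2$.

For deterministic states and the smallest such $\delta_i$, this is the parameter $\epsilon$ of [1].

**Definition 3.** A policy is *scheduled* if it fixes the sequence of options for each question before receiving any response to that question. The sequence may depend on earlier questions. The decision to stop may depend on everything observed.

## 4 Proposed Framework: Truncation with a Simulated Transcript

**Policy.** Given a feasible policy $\pi$, we define a $w$-consistent policy $\pi_w$. It keeps a virtual transcript and follows the actions that $\pi$ takes on this transcript. When an answer appears for the $w$-th time, $\pi_w$ returns it. It then samples the rest of that question's transcript from its conditional law under $\pi$, given the virtual transcript so far. This sampling uses no queries.

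The simulation is needed because later decisions of $\pi$ may depend on the responses and costs that truncation removes. On each question, the real queries are a prefix of a query sequence of $\pi$. Restrictions on the order of options, such as those in TREACLE, are therefore preserved.

**Guarantees and justifications.** Let $m_i$ be the expected number of queries that $\pi$ makes on question $i$. If every query costs at least one, then $\sum_im_i\le B$. We address four questions, with proofs in Appendix A. Logarithms are natural.

***(1) Must the loss grow with the cap?***

**Proposition 1.** For every feasible scheduled policy $\pi$, the policy $\pi_2$ is feasible and

$$C(\pi_2)\ \ge\ C(\pi)-\sum_{i=1}^n\min\Big\{\delta_i^2m_i\Big(\Omega-\frac{m_i}2\Big),\ \sqrt2\,\delta_im_i\Big\}.$$

Since $m(\Omega-m/2)\le\Omega^2/2$, the first term already implies the bound $\frac12\Omega^2\epsilon$. The second term does not involve $\Omega$.

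***(2) What if the next option depends on earlier responses?***

An adaptive policy can select an option that favors the wrong answers it has already seen. In the next definition, $\delta h(T)$ is the resulting rate of wrong repeats over $T$ queries. For $j\ge2$, $z_j(T)$ controls the number of wrong answers seen $j$ times.

**Definition 4.** Fix $K\ge1$ and $\delta\in(0,1]$. For real $T\in[1,1/\delta]$, put

$$x=\delta T,\qquad D=\log\frac{e+\log K}{x},\qquad \ell(T)=1+\frac{\log K}{D},$$

$$h(T)=\min\big\{x\sqrt K,\ \sqrt T,\ \sqrt{\ell(T)}\big\}.$$

With $g(z)=\min\{z,\sqrt z\}$, define

$$z_1=\max\{h,h^2\},\qquad z_{j+1}=x\,g(z_j).$$

In particular $z_2=xh$. Let $T_w$ be the solution of $z_w(T_w)=1$, and set

$$\bar T=\min\{\Omega,T_w\},\qquad \rho_w=\rho_w(K,\Omega,\delta)=\frac{z_w(\bar T)}{\bar T}.$$

The solution exists and is unique, because $z_w$ is continuous and strictly increasing and $z_w(1)\le1\le z_w(1/\delta)$. Also, $z_w(T)/T=\delta g(z_{w-1}(T))$ is nondecreasing. Hence $\rho_w\le1/T_w$, with equality when $\Omega\ge T_w$.

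**Proposition 2.** For every feasible policy $\pi$ and every $w\ge2$, the policy $\pi_w$ is feasible and

$$C(\pi_w)\ \ge\ C(\pi)-11\sum_{i=1}^n m_i\,\rho_w(K,\Omega,\delta_i).$$

***(3) Can another $w$-consistent policy do better?***

A policy designed from scratch might avoid wrong repeats and spend its budget elsewhere. Our main result shows that this improves the worst case by at most a constant factor. Let $\Delta_w$ be the supremum of $C_*-C_w$ over instances with $n$ questions, at most $K$ options, cap $\Omega$, budget $B$, all query costs at least one, and $\delta_i=\delta$ for every $i$.

**Proposition 3 (Main result).** For every $w\ge2$ there is $c_w>0$ with the following property. For all $n,K\ge2$, $\delta\in(0,1]$, $B\ge6w$ and integers $\Omega$ with $w+1\le\Omega\le B$,

$$c_w\min\{n,\ \rho_wB,\ \rho_wn\Omega\}\ \le\ \Delta_w\ \le\ 11\min\{n,\ \rho_wB,\ \rho_wn\Omega\}.$$

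The case $\Omega=\lfloor B\rfloor$ is the problem without a cap.

***(4) How large is the rate?***

**Proposition 4.** Let $\Lambda=1+\log K/\log(e+\log K)$. In each of the following relations, the left side lies between $1/\sqrt2$ and $1$ times the right side.

(a) For every $w\ge2$,

$$\frac1{T_w}\ \asymp\ \min\Big\{\delta\,\Lambda^{1/(2^w-2)},\ \delta^{\,1-1/(2^w-1)}\Big\}.$$

(b) If $\Omega\le1/\delta$, then

$$\rho_2\ \asymp\ \min\Big\{\sqrt K\,\Omega\delta^2,\ \delta\sqrt\Omega,\ \delta\sqrt{\ell(\Omega)},\ \delta^{2/3}\Big\}.$$

Part (a) bounds $\rho_w$ for every cap. It determines $\rho_w$ whenever $\Omega\ge T_w$, and in particular whenever $\Omega\ge1/\delta$.

## 5 Consequences

- ***Observation 1: The average number of queries controls the loss.*** Consider a scheduled policy with $\delta=0.01$, $\Omega=200$ and four queries per question on average. The bound of [1] allows a loss of $2$ per question, so it is vacuous. Proposition 1 gives less than $0.057$. Its order is optimal: for $K=2$ we have $\rho_2\asymp\min\{\Omega\delta^2,\delta\}$, and the comparison policy in our lower bound is scheduled.

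- ***Observation 2: The bound $\frac12\Omega^2\epsilon$ does not extend to adaptive selection.*** Fix $K\ge2$, $\Omega\ge3$ and $n\ge4$, and let $B=n\Omega$. For small $\delta$ we have $\rho_2=\sqrt K\,\Omega\delta^2$. Proposition 3 then gives $\Delta_2\ge c_2\sqrt K\,\Omega^2\epsilon$, which exceeds $\frac12\Omega^2\epsilon$ for large $K$.

- ***Observation 3: Two agreeing answers suffice when wrong answers are diffuse.*** For any number of options and any cap, if queries cost at least one and $\delta_i=\delta$, then
$$C_2\ \ge\ C_*-11B\min\{\delta\sqrt\Lambda,\ \delta^{2/3}\}.$$
Neither the exponent $2/3$ nor the order of $\sqrt\Lambda$ can be improved.

- ***Observation 4: A few more repeats remove the effect of adaptivity.*** For $w=3$ the rate is at most $\min\{\delta\Lambda^{1/6},\delta^{6/7}\}$. Once $2^w-1\ge\log_2(1/\delta)$, it is at most $2\delta$ for every $K$.

## 6 Conclusions

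We determined the order of the worst-case loss of $w$-consistent cascades under a hard budget. The loss is at most linear in the budget, however large the cap. The effect of adaptive model selection on 2-consistency is a factor of order $\sqrt K$ when repeats are very rare, and at most of order $\sqrt{\log K/\log\log K}$ when the cap is large.

**Limitations.** The results are theoretical and assume independent questions. The constant $c_w$ is not optimized. Running $\pi_w$ requires sampling continuations of $\pi$. The hard instances use hidden states and a free choice of the next option, and we do not claim that they resemble deployed models.

**Broader impact.** The bounds help identify when agreement between inexpensive queries is an adequate stopping signal.

# Appendix

## A Proofs of the Cascade Guarantees

### A.1 Must the loss grow with the cap?

Both upper bounds use the following reduction. Let $W_i$ be the event that, under $\pi$, some wrong answer to question $i$ is received at least $w$ times.

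**Lemma 1.** If $\pi$ is feasible, then $\pi_w$ is feasible and $C(\pi_w)\ge C(\pi)-\sum_i\mathbb P(W_i)$.

*Proof.* Let $H_i$ be the transcript of question $i$ under $\pi$, and let $\tilde H_i$ be its virtual transcript under $\pi_w$. Let $G_i$ and $\tilde G_i$ be their prefixes up to the first time that an answer appears $w$ times or the question is closed.

We show by induction that $\tilde H_{\le i}$ and $H_{\le i}$ have the same law. Assume this for $i-1$. Both $\tilde H_{<i}$ and $H_{<i}$ are independent of $\theta_i$, and the two policies act identically until the prefix ends. Therefore

$$(\tilde H_{<i},\theta_i,\tilde G_i)\ \overset{d}{=}\ (H_{<i},\theta_i,G_i).\tag{1}$$

The policy $\pi_w$ completes $\tilde H_i$ using the conditional law of $H_i$ given $(H_{<i},G_i)$. This proves the induction step.

The virtual transcript thus satisfies the cap and the budget almost surely. The real queries are a subset of the virtual ones and costs are nonnegative, so $\pi_w$ is feasible.

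By (1), the accuracy of $\pi_w$ on question $i$ equals that of $\pi$ truncated on question $i$ alone. Truncation can turn a correct answer into a wrong one only on $W_i$. Summing over $i$ gives the claim. ∎

**Proposition 1 (restated).** For scheduled $\pi$, the loss of $\pi_2$ is at most $\sum_i\min\{\delta_i^2m_i(\Omega-m_i/2),\sqrt2\,\delta_im_i\}$.

*Proof.* Fix a question and drop its index. Let $\tau$ be the number of queries that $\pi$ makes on it. Condition on the state, the earlier transcript and the schedule, and generate all scheduled responses in advance. They are independent. Write $O_u$ for the $u$-th answer.

The event $\{\tau\ge u\}$ is determined before response $u$. For $u<v$, Cauchy–Schwarz therefore gives

$$\mathbb P(\tau\ge u,\ O_u=O_v\ne Y)\le\delta^2\,\mathbb P(\tau\ge u).$$

This inequality remains true after removing the conditioning.

Let $T\ge1$ be real and put $\sigma=\min\{\tau,T\}$. Apply a union bound over $u<v\le\min\{T,\Omega\}$, and use $\sum_{1\le u\le\sigma}(T-u)\le\int_0^\sigma(T-y)\,dy$. We obtain

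$$\mathbb P(W)\le\mathbb E\Big[\mathbf 1\{\tau>T\}+\delta^2\sigma\Big(T-\frac\sigma2\Big)\Big].\tag{2}$$

For $T=\Omega$, Jensen's inequality bounds (2) by $\delta^2m(\Omega-m/2)$.

Now take $T=\sqrt2/\delta$. If $\tau\le T$, the bracket in (2) is at most $\delta^2T\tau=\sqrt2\,\delta\tau$. If $\tau>T$, it equals $2=\sqrt2\,\delta T\le\sqrt2\,\delta\tau$. Hence $\mathbb P(W)\le\sqrt2\,\delta m$, and Lemma 1 completes the proof. ∎

### A.2 What if the next option depends on earlier responses?

**Setup 1.** Fix a question, and condition on its state and on the earlier transcript. The vectors $q_1,\dots,q_K$ are now deterministic. They vanish at $Y$ and satisfy $\|q_k\|_2\le\delta$.

Let $\mathcal F_t$ contain the first $t$ responses and the random choices made before query $t+1$. Query $t$ uses an $\mathcal F_{t-1}$-measurable option $k_t$ and gives the answer $O_t$. Let $N_j(t)$ be the number of wrong answers received at least $j$ times in the first $t$ queries.

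**Lemma 2.** Let $T\in[1,1/\delta]$, and let $\sigma\le T$ be a stopping time of the query sequence with mean $m$. For every $j\ge2$,

$$\mathbb E\,N_j(\sigma)\le10\,m\,\frac{z_j(T)}T.$$

*Proof.* For every function $f\ge0$ that vanishes at $Y$, Cauchy–Schwarz gives

$$\mathbb E[f(O_t)\mid\mathcal F_{t-1}]\le\delta\|f\|_2\ \text{ on }\{\sigma\ge t\},\qquad\text{and so}\qquad\mathbb E\sum_{t\le\sigma}f(O_t)\le m\delta\|f\|_2.\tag{3}$$

Put $S_t=\{O_1,\dots,O_t\}$. The count $N_2$ increases only when a previous wrong answer recurs, so

$$\mathbb E\,N_2(\sigma)\le R:=\mathbb E\sum_{t\le\sigma}q_{k_t}(S_{t-1}).$$

The case $j=2$ follows once we show $R\le10m\delta h$. We treat the three terms of $h$ in turn.

*The term $\sqrt T$.* Every set $S$ satisfies $q_k(S)\le\delta\sqrt{|S|}$. Hence $R\le m\delta\sqrt T$.

*The term $x\sqrt K$.* Let $\bar q(a)=\max_kq_k(a)$, so that $\|\bar q\|_2\le\delta\sqrt K$. By (3),

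$$R\le T\,\mathbb E\sum_{u\le\sigma}\bar q(O_u)\le Tm\delta^2\sqrt K=m\delta\,x\sqrt K.$$

*The term $\sqrt\ell$.* Put $L=16\ell$, and define

$$f_k(a)=\frac{\sqrt L}{\delta}\,q_k(a)\,\mathbf 1\Big\{q_k(a)\le\frac\delta{\sqrt L}\Big\},\qquad X_k(t)=\sum_{u\le t}f_k(O_u).$$

Then $0\le f_k\le1$ and $\|f_k\|_2\le\sqrt L$. The answers with $q_k(a)>\delta/\sqrt L$ have total mass at most $(\sqrt L/\delta)\|q_k\|_2^2\le\delta\sqrt L$. Consequently

$$q_k(S_t)\le\delta\sqrt L+\frac\delta{\sqrt L}X_k(t).\tag{4}$$

Fix $u$ and work on $\{\sigma\ge u\}$. The difference $X_k(\sigma)-X_k(u)$ is a sum of at most $T$ terms in $[0,1]$. By (3), each has conditional mean at most $\delta\sqrt L$. For $\lambda\ge0$, the inequality $e^{\lambda y}\le1+(e^\lambda-1)y$ on $[0,1]$ gives

$$\mathbb E\big[e^{\lambda(X_k(\sigma)-X_k(u))}\mid\mathcal F_u\big]\le\exp\big((e^\lambda-1)\,x\sqrt L\big).$$

Taking $e^\lambda=\sqrt L/x$ and applying Markov's inequality,

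$$\mathbb P\big(X_k(\sigma)-X_k(u)\ge L\mid\mathcal F_u\big)\le\beta:=\Big(\frac{ex}{\sqrt L}\Big)^L.\tag{5}$$

We claim that $\beta\le1/K$. Since $D\ge1$,

$$\ell\ge\frac{1+\log K}D\ge\frac{e+\log K}{eD}=\frac{xe^{D-1}}D.$$

Using $x\le1$, $D\le e^{D/2}$ and $4e^{-3/2}\ge e^{-1/8}$, we get

$$\frac{\sqrt L}{ex}\ge4e^{-3/2}\sqrt{\frac{e^D}{xD}}\ge e^{D/4-1/8}\ge e^{D/8}.$$

Thus $\beta\le e^{-2\ell D}\le1/K$, because $\ell D\ge\log K$.

To obtain a bound proportional to $m$, we use the pathwise inequality

$$\big(X_k(\sigma)-L-1\big)_+\le\sum_{u\le\sigma}f_k(O_u)\,\mathbf 1\{X_k(\sigma)-X_k(u)\ge L\}.\tag{6}$$

To verify it, suppose the left side is positive. Let $u^*\ge0$ be the last index with $X_k(\sigma)-X_k(u^*)\ge L$. The right side equals $X_k(u^*)$. Increments are at most one, so $X_k(\sigma)-X_k(u^*)<L+1$, which proves (6).

Take expectations in (6), conditioning the $u$-th term on $\mathcal F_u$. By (5) and (3),

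$$\mathbb E\big(X_k(\sigma)-L-1\big)_+\le\frac{m\delta\sqrt L}K.$$

It follows that

$$\mathbb E\sum_{t\le\sigma}X_{k_t}(t-1)\le(L+1)m+T\sum_{k=1}^K\mathbb E\big(X_k(\sigma)-L-1\big)_+\le m\big(L+1+x\sqrt L\big).$$

Substituting into (4),

$$R\le m\delta\Big(2\sqrt L+\frac1{\sqrt L}+x\Big)\le10\,m\delta\sqrt\ell.$$

This completes the case $j=2$.

*Induction on $j$.* The count $N_{j+1}$ can increase at time $t$ only if $O_t$ is one of the $N_j(t-1)$ wrong answers already seen at least $j$ times. This has conditional probability at most $\delta\sqrt{N_j(t-1)}$. Therefore

$$\mathbb E\,N_{j+1}(\sigma)\le\delta\,\mathbb E\big[\sigma\sqrt{N_j(\sigma)}\big].$$

Since $N_j$ is an integer, the last expectation is at most $T\,\mathbb EN_j(\sigma)\le10mz_j$. By Cauchy–Schwarz and $\mathbb E\sigma^2\le Tm$, it is also at most $m\sqrt{10z_j}$. Hence

$$\mathbb E\,N_{j+1}(\sigma)\le10\,m\delta\,g(z_j)=10\,m\,\frac{z_{j+1}}T.\qquad∎$$

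**Proposition 2 (restated).** The loss of $\pi_w$ is at most $11\sum_im_i\rho_w(K,\Omega,\delta_i)$.

*Proof.* In Setup 1, let $\tau$ be the number of queries made by $\pi$. Apply Lemma 2 with $T=\bar T$ and $\sigma=\min\{\tau,\lfloor\bar T\rfloor\}$. This gives

$$\mathbb P(W)\le\mathbb P(\tau>\bar T)+\mathbb EN_w(\sigma)\le\mathbb P(\tau>\bar T)+10\rho_w\,\mathbb E\tau.$$

If $\bar T=\Omega$, the first term is zero. Otherwise $\bar T=T_w=1/\rho_w$, and Markov's inequality bounds it by $\rho_w\mathbb E\tau$. Averaging over the conditioning gives $\mathbb P(W_i)\le11m_i\rho_w(K,\Omega,\delta_i)$. Lemma 1 completes the proof. ∎

### A.3 Can another $w$-consistent policy do better?

We first construct a search that produces wrong repeats as often as Lemma 2 permits. We then build an instance in which only these repeats reveal useful information. In this subsection, $\gtrsim$ hides a positive constant depending only on $w$.

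**Setup 2.** Let $\mathcal A$ be a finite set of *marked* answers. A *sampler* is a nonnegative vector on $\mathcal A$ with $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $\delta/2$. A draw returns each marked answer with the stated probability, and otherwise returns nothing marked.

For a nonempty set $A\subseteq\mathcal A$ with $|A|\le\delta^{-2}$, let $v_A$ be the sampler with mass $\delta/(2\sqrt{|A|})$ on each element of $A$.

**Lemma 3.** Let $K\ge2$ and $T\in[1,1/\delta]$, and let $b$ be an integer with $T/(12w)\le b\le T$. There are a set $\mathcal A$, at most $K-1$ samplers, and an adaptive search with at most $wb$ draws that finds a marked answer drawn $w$ times with probability $\gtrsim z_w(T)$.

*Proof.* We start with an occupancy estimate. Make $b$ independent draws, and consider $\nu$ disjoint cells, each of probability $p$ with $0<bp\le1$. Let $V$ be the number of cells hit, and put $y=\nu bp$. Then $\mathbb EV\ge y/2$. The hit indicators are negatively correlated, so $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2$. The Paley–Zygmund inequality gives

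$$\mathbb P\big(V>\tfrac12\mathbb EV\big)\ge\frac{(\mathbb EV)^2}{4\,\mathbb EV^2}\ge\frac{\min\{1,\mathbb EV\}}8.$$

Since $V$ is an integer,

$$\mathbb P\Big(V\ge\frac{\max\{1,y\}}4\Big)\ge\frac{\min\{1,y\}}{16}.\tag{7}$$

The search has $w$ phases of $b$ draws each. Phase 1 produces a set $A_1$ of answers that it has drawn. Phase $j+1$ draws from $v_{A_j}$, and $A_{j+1}\subseteq A_j$ is the set of marked answers drawn in that phase. The search fails if one of these sets is empty. Every element of $A_w$ has been drawn at least $w$ times.

We prove that, for constants $a_j>0$ depending only on $w$,

$$\mathbb P\big(|A_j|\ge a_j\max\{1,z_j\}\big)\gtrsim\min\{1,z_j\},\qquad1\le j\le w.\tag{8}$$

For $j=w$, this gives a success probability $\gtrsim\min\{1,z_w(T)\}$. The bound in the statement is understood with this truncation at one. We use it only for $T\le T_w$, where $z_w(T)\le1$.

*Phase 1 when $h^2<8$.* Let $\mathcal A$ have

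$$M=\min\big\{\max\{1,K-2\},\ \lfloor\delta^{-2}\rfloor\big\}$$

elements. Use $v_{\mathcal A}$ and the singleton samplers $v_{\{a\}}$. There are at most $K-1$ of these, since they coincide when $K=2$.

Phase 1 draws from $v_{\mathcal A}$, and $A_1$ consists of the first marked answer, if any. We have $M\ge\min\{K/3,\delta^{-2}/2\}$, so

$$\mathbb P(|A_1|=1)\ge\tfrac12\min\{1,b\delta\sqrt M/2\}\gtrsim\min\{1,x\sqrt K\}\ge\min\{1,h\}=\min\{1,z_1\}.$$

As $z_1<8$, this proves (8) for $j=1$ with $a_1=1/8$.

*Phase 1 when $h^2\ge8$.* Put $L=\lfloor h^2/8\rfloor$ and $M=\lceil L/x^2\rceil$. Note that $h^2/16\le L\le T$. Let $\mathcal A$ consist of $L$ groups of $M$ answers each.

Phase 1 uses the vector with mass $1/(2TM)$ on every marked answer. It is a sampler: its total mass is $L/(2T)\le1$, and its squared $\ell_2$ norm is $L/(4T^2M)\le\delta^2/4$. We also include $v_A$ for every nonempty $A$ with at most one element in each group. There are at most $(M+1)^L$ samplers in total.

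To bound this number, note that $\ell\ge h^2\ge8$. Hence $\log K\ge7$ and $\ell\le2\log K/D$. It follows that

$$L\le\frac{\log K}{4D},\qquad M+1\le\frac{3L}{x^2}\le\frac{(e+\log K)^2}{x^2}=e^{2D}.$$

Thus $(M+1)^L\le\sqrt K\le K-1$.

Let $A_1$ contain the first answer drawn from each group that is hit. Apply (7) with the groups as cells and $p=1/(2T)$. Here $y=Lb/(2T)\gtrsim h^2=z_1$, which proves (8) for $j=1$.

*Later phases.* In both constructions, $v_A$ is available for every nonempty $A\subseteq A_1$. Condition on a set $A_j$ satisfying the event in (8). Apply (7) with its elements as cells and $p=\delta/(2\sqrt{|A_j|})$. Then $bp\le1$ and

$$y=\tfrac12b\delta\sqrt{|A_j|}\gtrsim x\sqrt{\max\{1,z_j\}}.$$

If $z_j\ge1$, the event in (8) has probability $\gtrsim1$, and $y\gtrsim z_{j+1}$. Then (7) gives (8) for $j+1$.

If $z_j<1$, then $z_{j+1}=xz_j<1$. By (7), $A_{j+1}$ is nonempty with conditional probability $\gtrsim x$. It is therefore nonempty with probability $\gtrsim xz_j=z_{j+1}$, which again gives (8) for $j+1$. ∎

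**Proposition 3 (restated).** Under the stated conditions on $n,K,\delta,B,\Omega$, the gap $\Delta_w$ lies between $c_w$ and $11$ times $\min\{n,\rho_wB,\rho_wn\Omega\}$.

*Proof.* The upper bound follows from Proposition 2, the inequality $\sum_im_i\le\min\{B,n\Omega\}$, and $C_*\le n$. An instance with fewer than $K$ options is covered by duplicating options.

For the lower bound, put $T=\bar T$ and $z=z_w(T)\le1$. Considering the cases $\Omega<T_w$ and $\Omega\ge T_w$ separately shows that

$$\min\{n,\rho_wB,\rho_wn\Omega\}=z\min\{n,B/T\}.\tag{9}$$

Let $b=\max\{1,\lfloor T/(6w)\rfloor\}$. Then $T/(12w)\le b\le T$ and

$$wb\le\max\{w,\Omega/6\}\le\min\{\Omega-1,B/6\}.$$

Take the samplers and the search from Lemma 3. Let $\alpha\gtrsim z$ be the success probability of the search, and define

$$n_1=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac B{6wb}\Big\rfloor\Big\},\qquad\gamma=\frac\alpha2\cdot\frac{w!}{w^w},\qquad\mu=n_1\gamma,\qquad r=\lceil\mu\rceil.$$

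Then $1\le r\le n_1\le B/6$, and

$$\mu\gtrsim z\min\{n,B/T\}.\tag{10}$$

*The instance.* Each question has the marked answers $\mathcal A$, a disjoint set of $\lceil2/\delta^2\rceil$ filler answers, and one further answer, which is the correct one. Its hidden state contains a fair bit $J$. For each $a\in\mathcal A$, the state also contains $w$ bits, called shares, drawn uniformly subject to

$$s_{a,1}\oplus\dots\oplus s_{a,w}=J.$$

Given $J$, the shares of different answers are independent. There are two kinds of options.

- Each sampler gives a *cheap option* of cost $1$. Its remaining probability mass is spread uniformly over the fillers. A marked answer $a$ comes with the side information $(I,s_{a,I})$, where $I$ is a fresh uniform index in $\{1,\dots,w\}$.
- The *expert* costs $5B/(6r)\ge1$. It gives the correct answer if $J=1$, and a uniform filler if $J=0$.

There are at most $K$ options. Each has wrong-answer second moment at most $\delta^2/4+\delta^2/2\le\delta^2$.

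*Accuracy of any $w$-consistent policy.* Consider a transcript that ends with the decision to call the expert for the first time on question $i$. Each marked answer to this question has appeared at most $w-1$ times, since otherwise the question would be closed. The transcript therefore shows at most $w-1$ shares of each marked answer.

These shares are independent uniform bits under either value of $J_i$, and nothing else in the transcript depends on $J_i$. So the transcript is equally likely under $J_i=0$ and $J_i=1$. Summing over such transcripts,

$$\mathbb P(J_i=1\text{ and the expert is called on }Q_i)=\tfrac12\,\mathbb P(\text{the expert is called on }Q_i).$$

The correct answer can be received only on the event on the left. The number of expert calls allowed by the budget is at most

$$\lfloor6r/5\rfloor=r+\lfloor r/5\rfloor\le r+\frac{r-1}4\le r+\frac\mu4.$$

Therefore

$$C_w\le\frac r2+\frac\mu8.\tag{11}$$

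*A better unrestricted policy.* Run the search on each of the first $n_1$ questions. If it succeeds, take the first element of $A_w$ in a fixed order and inspect its first $w$ occurrences. The search ignores side information, so their indices are distinct with probability $w!/w^w$. In that case the shares reveal $J$. The search and the indices are independent of $J$, so the policy learns that $J=1$ with probability $\gamma$.

Whenever it learns that $J=1$, the policy calls the expert and returns its answer, up to $r$ times in total. It uses the rest of its $r$ expert calls on distinct later questions, without searching, and returns those answers. Enough questions remain, because $n-n_1\ge r$. All other questions are skipped.

This policy makes at most $wb+1\le\Omega$ queries per question and spends at most $n_1wb+5B/6\le B$. With $Z\sim\mathrm{Bin}(n_1,\gamma)$, its accuracy is

$$\frac r2+\frac12\,\mathbb E\min\{Z,r\}.$$

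We have $\min\{Z,r\}\ge Z-Z(Z-1)/(2r)$. This is clear if $Z\le r$. If $Z>r$, then $Z\ge2$ and $2r(Z-r)\le Z^2/2\le Z(Z-1)$. Since $\mathbb E[Z(Z-1)]\le\mu^2$ and $r\ge\mu$, it follows that $\mathbb E\min\{Z,r\}\ge\mu/2$. Hence

$$C_*\ge\frac r2+\frac\mu4.$$

Together with (11), this gives $C_*-C_w\ge\mu/8$. Equations (9) and (10) complete the proof. ∎

**Side information is unnecessary when $w=2$.** Replace each marked answer $a$ by a pair $(a,\xi)$, where the tag $\xi$ is uniform in $\{1,\dots,U\}$. If $J=1$, the tag is drawn once for each $a$. If $J=0$, it is redrawn at every occurrence. Second moments do not increase.

A transcript of cheap queries with no repeated answer is at least as likely under $J=0$ as under $J=1$, so (11) still holds. The unrestricted policy runs the search on first coordinates, and declares $J=1$ when the two inspected tags agree. It does so wrongly with probability at most $1/U$ per question. With $\gamma=\alpha/2$ and $U$ large enough, the same argument gives a gap of at least $\mu/16$.

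### A.4 How large is the rate?

**Proposition 4 (restated).** Up to a factor $\sqrt2$, the quantity $1/T_w$ equals $\delta\min\{\Lambda^{1/(2^w-2)},\delta^{-1/(2^w-1)}\}$. For $\Omega\le1/\delta$, up to the same factor, $\rho_2$ equals $\min\{\sqrt K\,\Omega\delta^2,\delta\sqrt\Omega,\delta\sqrt{\ell(\Omega)},\delta^{2/3}\}$.

*Proof.* Work at $T=T_w$. Put $s=1/(\delta T_w)\ge1$ and $d=2^w-2$. Since $x\le1$, we have $z_1\ge\dots\ge z_w=1$. The recursion therefore reads $z_j=s^2z_{j+1}^2$, which gives $h^2=z_1=s^d$. Thus

$$s^d=\min\Big\{\frac K{s^2},\ \frac1{\delta s},\ 1+\frac{\log K}{\log(s(e+\log K))}\Big\}.\tag{12}$$

The second and third terms give $s\le\min\{\delta^{-1/(d+1)},\Lambda^{1/d}\}$. For the reverse inequality, consider which term attains the minimum in (12).

- If it is the first, then $s^d=K^{d/(d+2)}\ge\sqrt K\ge1+\frac12\log K\ge\Lambda/2$.
- If it is the second, then $s=\delta^{-1/(d+1)}$.
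- If it is the third, then $s\le\Lambda\le e+\log K$. The denominator in that term is then at most $2\log(e+\log K)$, so $s^d\ge\Lambda/2$.

Since $d\ge2$ and $1/T_w=\delta s$, part (a) follows.

For part (b), monotonicity of $h$ gives

$$\rho_2=\delta h(\bar T)=\min\{\delta h(\Omega),\,1/T_2\}.$$

Substitute the definition of $h$ and part (a). The term $\delta\sqrt\Lambda$ can be dropped because $\ell(\Omega)\le\Lambda$. ∎
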